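\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\proof{\noindent{\it Proof}.\quad}
\def\endproof{\hfill$\Box$\medskip}
\def\R{\mathbb R}
\def\cG{\mathcal G}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\jx{\langle\xi\rangle}
\allowdisplaybreaks

\begin{document}
\title{\LARGE\bf Linear-Quadratic Mean Field Games with a Major Player: quadratic versus non-quadratic solutions of the master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear-quadratic (LQ) mean field games with a major player, Huang \cite{H21} identified the Nash certainty equivalence (NCE) solution with the unique quadratic solution of the master equations. We ask when the word ``quadratic'' can be removed, for homogeneous minor players and undiscounted finite horizon costs. We consider classical solutions that depend on the population through its mean and obey natural growth and derivative bounds. If, in the NCE closed loop, the major player's noise reaches its control directions after at most one integration, every such solution is quadratic. The number one is sharp. We give a model with two integrations which has, on every horizon, a continuum of $C^\infty$ non-quadratic solutions besides the NCE solution. Each yields $O(1/N)$-Nash feedback strategies for the game with $N$ minor players.
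\end{abstract}

\section{Introduction}

LQ mean field games with a major player go back to \cite{H10}. They have since been solved by the NCE method, by master equations \cite{LL18,CCP20}, by asymptotic solvability of the finite population games \cite{MH20}, and by a probabilistic method \cite{CW17}. Huang \cite{H21} and Firoozi \cite{F22} showed that these routes give the same feedback equilibrium. Both comparisons take place within an ansatz: the value functions are quadratic in \cite{H21}, and the strategies are affine in \cite{F22}. Since the master equations form a terminal value problem with quadratic data, one may expect the ansatz to be harmless.

The theory for nonlinear models supports this expectation. With nondegenerate noise for the major player, Cardaliaguet et al \cite{CCP23} solve the master equations in short time, Delarue and Mou \cite{DM25} treat long horizons under monotonicity and large volatility, and Meynard \cite{M26} proves uniqueness of Lipschitz solutions. Mou et al \cite{MZZ26} obtain local well-posedness from forward-backward equations with Lipschitz coefficients, without requiring nondegenerate idiosyncratic noise. The model of \cite{H21}, however, allows any noise matrix, and its costs are not Lipschitz.

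For games with finitely many players, Papavassilopoulos and Cruz \cite{PC79} prove uniqueness among analytic feedback strategies, and Bressan and Shen \cite{BS04} find that the deterministic Nash system can be ill-posed. The classical nonlinear equilibria of LQ games rely on memory \cite{BO99} or on an infinite horizon \cite{TM90}. Neither is available here.

We measure degeneracy by the number of integrations that the major player's noise needs to reach its control directions. The count is made in the augmented state space of the NCE method. We prove two results for the class of regular solutions in Definition \ref{def:reg}.

i) With at most one integration, every regular solution is quadratic (Theorem \ref{th:uni}). The equivalences of \cite{H21} then hold without the ansatz.

ii) With two integrations, this fails (Theorem \ref{th:ex}). In a model of dimension four, a continuum of smooth regular solutions exists for every $T>0$. Their feedback laws differ from the NCE laws by functions whose state derivatives of all orders are bounded and vanish to infinite order at time $T$. The major player's noise is hypoelliptic, and the mean field enters neither the dynamics nor the cost of a minor player.

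Thus the multiplicity comes neither from fast growth at infinity nor from a non-monotone coupling among the minor players. The proof of ii) uses positive test functions in the manner of Kaplan \cite{K63}. They show that a solution which is small at one time was far smaller earlier, and a shooting argument then produces solutions that leave zero. The guiding picture, in which fine scales excite coarser ones, appears for the Navier--Stokes equations in \cite{CP25}. Smooth non-uniqueness for analytic nonlinear systems was found by M\'etivier \cite{M93} through a different construction. In our example the data, as well as the coefficients, are polynomial.

Section \ref{sec:mod} gives the model and recalls what we need from \cite{H21}. Section \ref{sec:uni} proves uniqueness, and Section \ref{sec:ex} presents the example. Section \ref{sec:con} concludes. Appendix A contains the main construction.

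{\it Notation:} We write $|z|_M^2=z^TMz$, $\jx=(1+|\xi|^2)^{1/2}$ and $\|X\|_p=(E|X|^p)^{1/p}$. The coordinate vectors are $e_i$. The positive constants $C,c$ may change from line to line.

\section{The LQ Mean Field Game with a Major Player}\label{sec:mod}

We take the model of \cite{H21} with one type of minor player and no discount. The states in $\R^n$ satisfy
\begin{align*}
dX_0&=(A_0X_0+B_0u_0+F_0X^{(N)})dt+D_0dW_0,\\
dX_i&=(AX_i+Bu_i+FX^{(N)}+GX_0)dt+DdW_i,\qquad 1\le i\le N,
\end{align*}
where $X^{(N)}=\frac1N\sum_{i=1}^NX_i$. The standard Brownian motions and the initial states are independent, and the initial states have uniformly bounded second moments. The costs are
\begin{align*}
J_0&=E\int_0^T\big[|X_0-\Gamma_0X^{(N)}-\eta_0|^2_{Q_0}+|u_0|_{R_0}^2\big]dt+E|X_0(T)-\Gamma_{0f}X^{(N)}(T)-\eta_{0f}|^2_{Q_{0f}},\\
J_i&=E\int_0^T\big[|X_i-\Gamma_1X_0-\Gamma_2X^{(N)}-\eta|^2_{Q}+|u_i|_R^2\big]dt\\
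&\qquad+E|X_i(T)-\Gamma_{1f}X_0(T)-\Gamma_{2f}X^{(N)}(T)-\eta_f|^2_{Q_f}.
\end{align*}
All parameters are constant, with $Q_0,Q_{0f},Q,Q_f\ge0$ and $R_0,R>0$. Put $M_0=B_0R_0^{-1}B_0^T$ and $M=BR^{-1}B^T$.

\subsection{The master equations}

Let $\mu$ be the distribution of the minor states, $\bar z$ its mean, and $\xi=(x_0,\bar z)$. For value functions $V_0(t,\xi)$ and $V(t,z,\xi)$, the master equations of \cite{H21} read
\begin{align}
-\partial_tV_0&=\cG V_0+|x_0-\Gamma_0\bar z-\eta_0|^2_{Q_0}+|\hat u_0|^2_{R_0},\label{me0}\\
-\partial_tV&=\cG V+\partial_z^TV(Az+B\hat u+F\bar z+Gx_0)+\tfrac12{\rm Tr}(DD^T\partial_{zz}V)\notag\\
&\qquad+|z-\Gamma_1x_0-\Gamma_2\bar z-\eta|_Q^2+|\hat u|_R^2.\label{me1}
\end{align}
At time $T$ the functions equal the terminal costs. Here
\begin{align*}
\hat u_0&=-\tfrac12R_0^{-1}B_0^T\partial_{x_0}V_0,\qquad \hat u=-\tfrac12R^{-1}B^T\partial_zV,\\
\cG f&=\tfrac12{\rm Tr}(D_0D_0^T\partial_{x_0x_0}f)+\partial_{x_0}^Tf\,(A_0x_0+B_0\hat u_0+F_0\bar z)\\
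&\qquad+\partial_{\bar z}^Tf\Big((A+F)\bar z+Gx_0+B\int\hat u(t,z',\xi)\mu(dz')\Big).
\end{align*}
The equations must hold for every $\mu$ with finite second moment.

\begin{definition}\label{def:reg}
A $C^{1,2}$ solution $(V_0(t,\xi),V(t,z,\xi))$ of \eqref{me0}--\eqref{me1} on $[0,T]$ is regular if $|V|\le C(\jx^2+|z|^2)$, and if $\partial_{\xi\xi}V_0$ and the first and second state derivatives of $\partial_zV$ are continuous and bounded. It is quadratic if $V_0$ and $V$ are polynomials of degree at most two in the states.
\end{definition}

Quadratic solutions are regular, and regular solutions have globally Lipschitz feedback laws.

\subsection{The NCE solution and the noise condition}

The NCE equation system consists of an autonomous polynomial ODE for two matrices $(P_0,P_1)$ and a linear ODE for two vectors $(s_0,s_1)$, all with terminal conditions. We use the following facts from \cite[Lemma 2, Theorems 4 and 7]{H21}. The system is solvable on $[0,T]$ if and only if its ODE for $(P_0,P_1)$ is. This is equivalent to the existence of a quadratic solution of \eqref{me0}--\eqref{me1}, and also to asymptotic solvability in the sense of \cite{MH20}. The quadratic solution is unique. Its quadratic and linear coefficients are $(P_0,P_1)$ and $(2s_0,2s_1)$.

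Let $\mathcal I\subset[0,T]$ be the maximal interval ending at $T$ on which the NCE system is solvable. A star marks objects attached to the quadratic solution on $\mathcal I$. The operator $\cG^*$ generates the NCE closed loop
\begin{equation}\label{ou}
d\xi_t=(\mathbb A(t)\xi_t+a(t))dt+\mathbb D_0dW_0,
\end{equation}
where $\mathbb A$ and $a$ are real analytic on $\mathcal I$. Here and below,
\[
\mathbb B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad \mathbb D_0=\begin{bmatrix}D_0\\0\end{bmatrix},\qquad \mathbb D_{i+1}=\mathbb A\mathbb D_i-\dot{\mathbb D}_i .
\]
For $j\ge0$ we introduce the following condition.

\medskip
({\bf H}$_j$) There are locally bounded matrix functions $E_i$ on $\mathcal I$ such that $\mathbb B_0=\sum_{i=0}^j\mathbb D_i(t)E_i(t)$.
\medskip

The condition weakens as $j$ grows. Condition (H$_0$) says that ${\rm Im}\,B_0\subset{\rm Im}\,D_0$.

\section{Uniqueness beyond Quadratic Solutions}\label{sec:uni}

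\begin{theorem}\label{th:uni}
Assume {\rm (H$_1$)}. Then every regular solution of \eqref{me0}--\eqref{me1} is quadratic. Hence a regular solution exists if and only if the NCE system is solvable on $[0,T]$, and it is then unique.
\end{theorem}

In this section we assume (H$_1$) and fix a compact interval $\mathcal J=[t_0,T]\subset\mathcal I$. Constants may depend on $\mathcal J$. Let $\Pi(r,t)$ be the transition matrix of $\mathbb A$.

\subsection{The linearized equations}

The first lemma is a version of the classical bound for fast controls \cite{S88}.

\begin{lemma}\label{lem:steer}
Let $t\le t'\le r$ lie in $\mathcal J$, with $\tau=r-t>0$ sufficiently small. For each vector $u$ there is $h\in L^2(t,r)$ such that
\[
\int_t^r\Pi(r,\sigma)\mathbb D_0h(\sigma)d\sigma=\Pi(r,t')\mathbb B_0u,\qquad \|h\|_{L^2}\le C\tau^{-3/2}|u|.
\]
\end{lemma}

\proof The functions $f(\sigma)=\mathbb D_0^T\Pi(r,\sigma)^Tp$, $p\in\R^{2n}$, form a finite dimensional space of analytic functions that does not depend on $r$. Fix a norm on it. By compactness there is $\nu$ such that $\sum_{i\le\nu}|f^{(i)}(\sigma)|\ge c\|f\|$ on $\mathcal J$ for all $f$. The Taylor polynomial $\pi$ of $f$ at $t$, of degree $\nu$, therefore has $\sup_{[t,r]}|\pi|\ge c\tau^\nu\|f\|$. Also $|f-\pi|+\tau|f'-\pi'|\le C\tau^{\nu+1}\|f\|$ on $[t,r]$. Equivalence of norms on polynomials gives, for small $\tau$,
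\[
|f(t')|+|f'(t')|\le C\tau^{-3/2}\|f\|_{L^2(t,r)}.
\]
Since $f'=-\mathbb D_1^T\Pi(r,\cdot)^Tp$, condition (H$_1$) yields $|p^T\Pi(r,t')\mathbb B_0u|\le C\tau^{-3/2}|u|\,\|f\|_{L^2(t,r)}$. The Riesz representation theorem provides $h$. \endproof

Consider a scalar $v$ and a vector $w$ such that $Z=(v,w)$ satisfies
\begin{equation}\label{lin}
-\partial_tZ=\cG^*Z+\cN Z+f,\qquad \cN=\begin{bmatrix}0&q(t,\xi)^T\\ Y(t)\mathbb B_0^T\partial_\xi&H(t)\end{bmatrix}.
\end{equation}
Here $q$ is affine in $\xi$, and $q,Y,H$ are continuous.

\begin{lemma}\label{lem:lin}
Let $Z\in C^{1,2}$ solve \eqref{lin}, with $Z$, $\partial_\xi Z$ and $f$ continuous and of polynomial growth. Suppose $Z(T')=0$ for some $T'\in\mathcal J$. Let $\xi_r$ solve \eqref{ou} with $\xi_t=\xi$, and write $\tau=r-t$. For $t\in\mathcal J$ with $T'-t\ge0$ sufficiently small,
\[
|v(t,\xi)|\le C\int_t^{T'}e^{C\sqrt\tau\jx}\|f(r,\xi_r)\|_4\,dr,\qquad
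|w(t,\xi)|\le C\int_t^{T'}\tau^{-1/2}e^{C\sqrt\tau\jx}\|f(r,\xi_r)\|_4\,dr .
\]
\end{lemma}

\proof Let $U(t,r)$ be the transition operator of \eqref{ou}. It\^o's formula gives $Z(t)=\int_t^{T'}U(t,r)(\cN Z+f)(r)dr$. We iterate this identity in the space of tempered distributions. The term of order $j$ is the integral of
\begin{equation}\label{word}
U(t,t_1)\cN(t_1)U(t_1,t_2)\cdots\cN(t_j)U(t_j,r)f(r)
\end{equation}
over $t<t_1<\dots<t_j<r<T'$.

A component of \eqref{word} is a sum of at most $C^j$ scalar terms. Each contains $k$ derivatives in directions of ${\rm Im}\,\mathbb B_0$, $l$ affine factors and $i=j-k-l$ bounded constants, and acts on a component $\phi$ of $f(r)$. The form of $\cN$ makes derivatives and affine factors alternate. Thus $k\in\{l-1,l\}$ in the $v$ component, and $k\in\{l,l+1\}$ in the $w$ components.

Suppose first that $\phi$ is smooth with compact support. Represent the $a$th derivative by inserting in the path a jump $\epsilon_a\mathbb B_0u_a$, with $|u_a|\le C$, at the corresponding time. Up to its constant factors, the term is the derivative $\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}$ at $\epsilon=0$ of
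\[
E\Big[\phi(\xi_r^\epsilon)\prod_{b=1}^lq_b(\xi^\epsilon_{\sigma_b})\Big],
\]
where $\xi^\epsilon$ is the path with jumps, and $q_b$ is the affine factor inserted at time $\sigma_b$. Lemma \ref{lem:steer} gives a control $h_a$ that has the same effect at time $r$ as the jump $\mathbb B_0u_a$. Put $h=\sum_a\epsilon_ah_a$. By the Cameron--Martin formula, the expectation equals
\[
E\Big[\phi(\xi_r)\exp\Big(\int_t^rh^TdW_0-\tfrac12\int_t^rh^Th\Big)\prod_{b=1}^lq_b(\xi_{\sigma_b}+d_b(\epsilon))\Big],
\]
where $d_b$ is deterministic and linear, with $|d_b(\epsilon)|\le C\tau^{-3/2}\sum_a|\epsilon_a|$.

This function of $\epsilon$ is entire. On the polydisc $|\epsilon_a|\le\tau^{3/2}/k$, the shifts $d_b$ and the second moment of the exponential are bounded. Moreover $\|\sup_{[t,r]}|\xi_\sigma|\|_{4l}\le C(\jx+\sqrt l)$. The inequalities of Cauchy and H\"older now bound the term by
\[
C^{j+1}(k\tau^{-3/2})^k(\jx+\sqrt l)^l\|\phi(\xi_r)\|_4 ,
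\]
with $0^0=1$. By approximation, the bound extends to continuous $\phi$ of polynomial growth.

Integration in $t_1,\dots,t_j$ contributes $\tau^j/j!$, and $k^k/j!\le e^k/(l!\,i!)$. For $\tau\le1$, the power $\tau^{j-3k/2}$ is at most $\tau^{l/2}$ if $k\le l$, and at most $\tau^{(l-1)/2}$ if $k=l+1$. The asserted kernels result from
\[
\sum_{l,i}\frac{C^{l+i}\tau^{l/2}(\jx+\sqrt l)^l}{l!\,i!}\le Ce^{C\sqrt\tau\jx}.
\]
The remainder of the iteration is the term of order $j$ with $\cN Z$ in place of $f$. It tends to zero by the same bounds. \endproof

\subsection{Proof of Theorem \ref{th:uni}}

Step 1: The equations for the difference.

Let $(V_0,V)$ be regular, and take $\mu=\delta_{\bar z}$. Then $\cG$ generates a diffusion with Lipschitz drift, and \eqref{me1} is the HJB equation of an LQ problem with this diffusion as an exogenous input. By the verification theorem, $V$ is its value function. Let
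\[
-\dot\Lambda=\Lambda A+A^T\Lambda-\Lambda M\Lambda+Q,\qquad\Lambda(T)=Q_f.
\]
After completion of squares with $\Lambda$, the cost is $z^T\Lambda z$, plus a term affine in $z$, plus a functional of the new control that does not involve $z$. Hence $V=z^T\Lambda z+2z^Tg(t,\xi)+\ell(t,\xi)$. The terms of \eqref{me1} linear in $z$ give
\begin{equation}\label{geq}
-\partial_tg=\cG g+(A-M\Lambda)^Tg+\Lambda(Gx_0+F\bar z)-Q(\Gamma_1x_0+\Gamma_2\bar z+\eta).
\end{equation}

On $\mathcal J$ put $v=V_0-V_0^*$ and $w=g-g^*$. The drifts of $\cG$ and $\cG^*$ differ by $\beta=(-\frac12M_0\partial_{x_0}v,-Mw)$. Subtraction gives
\begin{align*}
-\partial_tv&=\cG^*v-(\partial_{\bar z}V_0^*+\partial_{\bar z}v)^TMw-\tfrac14|\partial_{x_0}v|^2_{M_0},\\
-\partial_tw&=\cG^*w+(A-M\Lambda)^Tw+(\partial_\xi g^*+\partial_\xi w)\beta .
\end{align*}
Since $g^*$ and $\partial_{\bar z}V_0^*$ are affine, this is \eqref{lin} with
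\[
|f|\le C(|\partial_\xi v|+|w|)(|\partial_\xi v|+|\partial_\xi w|).
\]

Step 2: A weighted estimate.

Let $\theta$ be large. For $t\in\mathcal J$ with $T-t\le1/\theta$, define
\[
\omega(t,\xi)=\exp\big((1+\theta(T-t))\jx^2\big),\qquad S=\sup_{t,\xi}\frac{|v|+|w|/\jx}{\omega}<\infty.
\]
On the ball $\mathcal B$ of center $\xi$ and radius $1/\jx$, the weight $\omega$ varies by a bounded factor. If $\phi$ has bounded second derivatives, Taylor's formula gives $|\partial_\xi\phi(\xi)|\le C(\sup_{\mathcal B}|\phi|^{1/2}+\jx\sup_{\mathcal B}|\phi|)$. Therefore
\[
|\partial_\xi\phi(\xi)|^2\le C\big(1+\jx|\partial_\xi\phi(\xi)|\big)\sup_{\mathcal B}|\phi|.
\]
Apply this to $v$ and $w$, using $|\partial_\xi v|\le C\jx$ and $|\partial_\xi w|\le C$. We obtain $|f|\le CS\jx^2\omega$.

The variable $\xi_r$ is Gaussian, with mean $\xi+O(\tau\jx)$ and covariance $O(\tau)$. Consequently
\[
e^{C\sqrt\tau\jx}\|f(r,\xi_r)\|_4\le CS\jx^2\omega(t,\xi)e^{-(\theta-C)\tau\jx^2},
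\]
with $C$ independent of large $\theta$. Lemma \ref{lem:lin} gives $S\le C\theta^{-1/2}S$. So $S=0$ once $\theta$ is large.

Step 3: Continuation.

Repeating Step 2 on consecutive intervals gives $v=w=0$ on $\mathcal J$, and hence on $\mathcal I$. Then $\cG=\cG^*$, and $V=V^*$ by Step 1. Regularity now bounds $(P_0,P_1)$ on $\mathcal I$. By maximality, $\mathcal I=[0,T]$. \endproof

\section{Non-Quadratic Solutions}\label{sec:ex}

\subsection{The model}

Take $n=4$, scalar controls, and
\begin{gather*}
A_0=2e_2e_1^T+e_3e_2^T-e_4e_3^T,\quad B_0=e_3,\quad F_0=e_4e_1^T,\quad D_0=\sqrt2\,{\rm diag}(1,0,0,1),\\
B=e_1,\quad D=I_4,\quad R_0=R=1,\quad Q_{0f}=e_4e_4^T,\quad \Gamma_{0f}=-e_4e_1^T,\quad\eta_{0f}=-e_4,\\
Q=Q_f=e_1e_1^T,\quad\Gamma_1=e_1(e_3-e_2)^T,\quad\Gamma_{1f}=e_1e_3^T.
\end{gather*}
All other parameters vanish. We call this model (E). The pair $(A_0,D_0)$ is controllable.

Write $x_1,\dots,x_4$ for the major player's coordinates, $\zeta$ for the first coordinate of a minor player, and $\bar\zeta$ for its mean. The dynamics are
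\begin{gather*}
dx_1=\sqrt2\,dW_0^1,\quad dx_2=2x_1dt,\quad dx_3=(x_2+u_0)dt,\quad dx_4=(\bar\zeta-x_3)dt+\sqrt2\,dW_0^4,\\
d\zeta=u\,dt+dW^1 .
\end{gather*}
Besides control effort, the major player pays $(1+x_4+\bar\zeta)^2$ at time $T$. A minor player tracks $x_3-x_2$ before $T$, and $x_3$ at $T$.

\begin{theorem}\label{th:ex}
For model {\rm (E)} and every $T>0$, the following assertions hold.

{\rm i)} The NCE system is solvable on $[0,T]$, with $u_0^*=0$ and $u^*=x_3-\zeta$. Condition {\rm (H$_2$)} holds.

{\rm ii)} The master equations have non-quadratic regular $C^\infty$ solutions, indexed by $\lambda\in(0,1]$, whose feedback pairs $(\hat u_0^\lambda,\hat u^\lambda)$ are distinct. For every state derivative $\partial^\alpha$, $|\alpha|\ge0$,
\[
|\partial^\alpha(\hat u_0^\lambda-u_0^*)|+|\partial^\alpha(\hat u^\lambda-u^*)|\le C_\alpha\exp\big(-c_\alpha(T-t)^{-1/6}\big).
\]

{\rm iii)} In the corresponding infinite population closed loop, $E\int_0^T|\hat u_0^\lambda|^2dt>0$ from every initial state.
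\end{theorem}

\subsection{Reduction to a system in the plane}

Put
\[
s=T-t,\qquad y=x_3+sx_2+s^2x_1,\qquad m=x_4+\bar\zeta,\qquad \cL=s^4\partial_{yy}+\partial_{mm}.
\]
For scalar functions $v,w$ of $(s,y,m)$, with subscripts denoting derivatives, we introduce the system
\begin{equation}\label{red}
\begin{cases}
v_s=\cL v+(1+m+v_m)w-\frac12v_y^2,\\
w_s=\cL w-w-v_y+ww_m-v_yw_y,
\end{cases}
\end{equation}
and the norm
\[
\|(v,w)\|=\sup_{\R^2}\big\{|v|+|\nabla v|+(1+|m|)|w|+|\nabla w|\big\}.
\]

\begin{theorem}\label{th:pde}
For every $T>0$ and $\lambda\in(0,1]$, system \eqref{red} has a solution in $C^\infty([0,T]\times\R^2)$ with
\[
v(0)=w(0)=0,\qquad \sup_{0<s\le T}s^{-2}\|(v,w)(s)\|=\lambda .
\]
The functions $v,w$ and each of their derivatives are bounded by $C\exp(-cs^{-1/6}-c|y|-c|m|)$, with constants depending on the derivative.
\end{theorem}
\proof See Appendix A. \endproof

A formal calculation, not used in the proofs, explains the threshold. Near $m=0$, the linearization of \eqref{red} amplifies a frequency $\nu$ in $y$ at a rate of about $\sqrt{|\nu|/2}-s^4\nu^2$. The largest rate has order $s^{-4/3}$, which is not integrable at $0$. With one integration fewer, $s^4$ becomes $s^2$, and the largest rate $s^{-2/3}$ is integrable.

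\medskip
\noindent{\it Proof of Theorem \ref{th:ex}}.\quad Let $(v,w)$ be zero or one of the solutions in Theorem \ref{th:pde}. Set
\[
V_0=(1+m)^2+2s+2v,\qquad g=x_3+w,\qquad V=\zeta^2-2\zeta g+\ell(t,\xi),
\]
with $\ell$ to be chosen. Then $\hat u_0=-v_y$ and $\hat u=g-\zeta$. For every $\mu$, the drift of $\bar\zeta$ is $g-\bar\zeta$, so the drift of $m$ is $w$. For a function $\phi(s,y,m)$ the chain rule gives
\[
(-\partial_t-\cG)\phi=\phi_s-\cL\phi+v_y\phi_y-w\phi_m .
\]
Hence \eqref{me0} is the first equation of \eqref{red}.

In \eqref{me1} the terms in $\zeta^2$ cancel. The terms in $\zeta$ require $(-\partial_t-\cG)g=x_3-x_2-g$. Since $\cG x_3=x_2-v_y$, this is the second equation of \eqref{red}. The remaining terms require
\[
(-\partial_t-\cG)\ell=(x_3-x_2)^2-g^2+1,\qquad\ell(T)=x_3^2.
\]

For $v=w=0$, this equation has a solution $\ell^*$ that is quadratic in $(x_1,x_2,x_3)$. We thus have a quadratic solution, and the NCE system is solvable. Its closed loop matrix is constant, with $\mathbb Ae_1=2e_2$ and $\mathbb Ae_2=e_3=\mathbb B_0$. This proves i).

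In general, write $\ell=\ell^*+\tilde\ell$, where
\[
(-\partial_t-\cG)\tilde\ell=-v_y\partial_{x_3}\ell^*-2x_3w-w^2,\qquad\tilde\ell(T)=0.
\]
The noise in $\cG$ is additive, and its smooth drift has bounded state derivatives of every positive order. The source and its state derivatives grow at most linearly. The Feynman--Kac formula therefore gives a smooth solution $\tilde\ell$ which, together with its state derivatives, grows at most linearly. So $(V_0,V)$ is a regular $C^\infty$ solution.

The pair $(\hat u_0,\hat u)$ determines $(v,w)$, because $v$ decays in $y$. It thus determines $\lambda$, and it differs from the NCE pair. Since the quadratic solution is unique, ii) follows.

If $v_y\equiv0$, then $v\equiv0$, and \eqref{red} gives $w\equiv0$. Hence $v_y\ne0$ on a nonempty open set. In closed loop,
\[
dy=-v_y\,dt+\sqrt2\,s^2dW_0^1,\qquad dm=w\,dt+\sqrt2\,dW_0^4 .
\]
By Girsanov's theorem, the law of $(y,m)$ has full support at each $t\in(0,T)$. This proves iii). \endproof

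\begin{remark}
If an independent noise of any positive intensity is added to $x_2$, then {\rm (H$_1$)} holds, because $\mathbb Ae_2=\mathbb B_0$. By Theorem \ref{th:uni}, all non-quadratic regular solutions disappear, although the controlled coordinate still receives no direct noise.
\end{remark}

\begin{remark}
The matrix $\mathbb A$ in {\rm (H$_1$)} cannot be replaced by $A_0$. Let the major player keep only $x_1,x_3,x_4$, with $dx_3=(x_1+u_0)dt$. Let a minor player have, besides $\zeta$, two uncontrolled coordinates $\zeta_2,\zeta_3$ with drifts $2x_1$ and $\zeta_2-x_1$. Then $\bar\zeta_2$ and $x_3+\bar\zeta_3$ obey the equations of $x_2$ and $x_3$ in {\rm (E)}. Substitute them for $x_2$ and $x_3$ in the costs and in the drift of $x_4$. The resulting model has $n=3$ and ${\rm rank}[D_0,A_0D_0]=3$, and the same proof gives a continuum of regular solutions.
\end{remark}

\subsection{The finite population game}

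We evaluate the master solution at the empirical mean, following \cite{CCP20}.

\begin{corollary}
In model {\rm (E)}, for each $\lambda\in(0,1]$ and all large $N$, the strategies $\hat u_0^\lambda(t,X_0,X^{(N)})$ and $\hat u^\lambda(t,X_i,X_0,X^{(N)})$ form a $C/N$-Nash equilibrium against adapted square integrable deviations.
\end{corollary}

\proof Let one player deviate, and let $d$ be the expected time integral of the squared difference between its control and its feedback law. The second moments of its state and of $(X_0,X^{(N)})$ are at most $C(1+d)$.

Apply It\^o's formula to that player's value function. For the major player, the only term not accounted for by \eqref{me0} and completion of squares is $\frac1{2N}\partial_{\bar\zeta\bar\zeta}V_0$. For minor player $i$, the extra terms are
\[
\tfrac1N\big[(u_i-\hat u)\partial_{\bar\zeta}V+\partial_{\zeta\bar\zeta}V+\tfrac12\partial_{\bar\zeta\bar\zeta}V\big].
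\]
All these derivatives grow at most linearly. The player's cost therefore equals the expected initial value of its value function, plus $d+O((1+d)/N)$. Comparison with $d=0$ proves the claim. \endproof

\section{Conclusion}\label{sec:con}

For homogeneous minor players and undiscounted costs, the identification in \cite{H21} extends from quadratic to regular solutions under (H$_1$). It does not extend under (H$_2$), even for smooth solutions on arbitrarily short horizons. We do not claim that every model violating (H$_1$) has several solutions. We also leave open whether a regular solution can exist when the NCE system has none.

\section*{Appendix A: Proof of Theorem \ref{th:pde}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}\setcounter{theorem}{0}

The notation of this appendix is local. We write $x=(y,m)$, and unmarked integrals are over $\R^2$. In the two lemmas, all constants depend only on $T$.

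For small $\varepsilon>0$, choose a smooth function $q_\varepsilon(m)$, bounded with all its derivatives, such that $|q_\varepsilon|\le1+|m|$ and $q_\varepsilon=1+m$ for $|m|\le1/\varepsilon$. Fix a smooth $b$ supported in the unit disc, with $0\le b\le b(0)=1$, and let $b_\varepsilon(x)=b(x/\varepsilon^3)$. For $\alpha\ge0$, consider
\begin{equation}\label{app}
\begin{cases}
v_s=\cL v+(q_\varepsilon+v_m)w-\frac12v_y^2,& v(\varepsilon)=0,\\
w_s=\cL w-w-v_y+ww_m-v_yw_y,& w(\varepsilon)=-\alpha b_\varepsilon .
\end{cases}
\end{equation}

On $[\varepsilon,T]$ this system is semilinear and uniformly parabolic. The contraction argument in exponentially weighted $C^1$ spaces gives a unique local solution, depending continuously on $\alpha$. While $\|(v,w)\|$ stays bounded, \eqref{app} is a linear system with bounded coefficients. So the solution continues, is smooth, and decays with its derivatives faster than any exponential. This justifies the integrations by parts below.

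We call a solution {\it admissible} if it exists on $[\varepsilon,T]$ and satisfies $\|(v,w)(s)\|\le s^2$ there. In particular, $\alpha\le\varepsilon^2$ for such a solution.

For constants $\kappa,K>0$, define
\[
\varrho=(s^{-16/3}y^2+s^{-4/3}m^2)^{1/2},\qquad\Theta=\kappa(\varrho-Ks^{-1/3})_+,\qquad\Omega_s=\{x:\Theta(s,x)=0\},
\]
\[
h=s^{4/3},\qquad \mathcal E(s)=\int e^{2\Theta}(v^2+h^2w^2).
\]
These definitions give
\begin{equation}\label{geo}
s^{-7/3}|y|+|m|\le C(1+s^{1/3}\Theta),\qquad |x|\le C(1+\Theta).
\end{equation}
For small $\varepsilon$, the support of $b_\varepsilon$ lies in $\Omega_\varepsilon$.

The first lemma shows that growth can originate only in $\Omega_s$.

\begin{lemma}\label{lem:for}
One can choose $\kappa$ and $K$ so that, for small $\varepsilon$, every admissible solution satisfies
\begin{gather}
\mathcal E(s)\le\mathcal E(\varepsilon)+C\int_\varepsilon^st^{-4/3}\int_{\Omega_t}(v^2+w^2)\,dx\,dt\le C,\label{en}\\
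|v|+|\nabla v|+|w|+|\nabla w|\le Cs^{-C}\mathcal E(s)^{1/10}e^{-\Theta/5}.\label{pt}
\end{gather}
\end{lemma}

\proof Write $a=v^2+h^2w^2$. Almost everywhere, $s^4\Theta_y^2+\Theta_m^2\le\kappa^2/h$. Hence, for $f=v,w$,
\[
2\int e^{2\Theta}f\cL f\le-\int e^{2\Theta}(s^4f_y^2+f_m^2)+\frac{4\kappa^2}h\int e^{2\Theta}f^2 .
\]
Admissibility and the identity $h^3=s^4$ give
\begin{align*}
2|(q_\varepsilon+v_m)vw|&\le(C+|m|)a/h,\\
|v|v_y^2+2h^2|wv_y(1+w_y)|&\le s^4v_y^2+Ca/h,\\
2hh'w^2+2h^2(w_m-1)w^2&\le Ca/h .
\end{align*}
Also $|m|/h\le T^{1/3}\varrho/s$. With $C_1$ independent of $\kappa$ and $K$, we obtain
\[
\mathcal E'\le\int e^{2\Theta}a\Big[2\Theta_s+\frac{C_1+4\kappa^2}h+\frac{T^{1/3}\varrho}s\Big].
\]

Outside $\Omega_s$ we have $\varrho/s\ge K/h$. Since $\varrho_s\le-2\varrho/(3s)$, it follows that $\Theta_s\le-\kappa\varrho/(3s)$ there. Take $\kappa=3T^{1/3}$ and $K=(C_1+4\kappa^2)T^{-1/3}$. The bracket is then nonpositive outside $\Omega_s$, and at most $C/h$ inside. This proves the first inequality in \eqref{en}. The second follows from admissibility.

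The lower order terms in \eqref{app} are bounded by $C$. The propagator of $\cL$ from $t\in[s/2,s)$ to $s$ is a Gaussian convolution whose variances are at least $cs^4(s-t)$. It maps $L^\infty$ into $C^{1,1/2}$ with norm at most $Cs^{-3}(s-t)^{-3/4}$. Duhamel's formula from time $\max(\varepsilon,s/2)$ gives $\|f(s)\|_{C^{1,1/2}}\le Cs^{-C}$ for $f=v,w$.

On a disc $\mathcal B$ of radius $s^{8/3}$, the oscillation of $\Theta$ is bounded. Now \eqref{pt} follows from the interpolation inequality
\[
\|f\|_{C^1(\mathcal B)}\le Cs^{-C}\|f\|_{L^2(\mathcal B)}^{1/5}\|f\|_{C^{1,1/2}(\mathcal B)}^{4/5}.
\]
\endproof

The second lemma uses the bounds up to time $2r$ to improve the bound at time $r$.

\begin{lemma}\label{lem:back}
For small $\varepsilon$, every admissible solution satisfies $\mathcal E(r)\le C\exp(-cr^{-1/6})$ on $[\varepsilon,T]$.
\end{lemma}

\proof By \eqref{en}, we may assume that $r$ is small, and in particular that $2r\le T$. Put $k=r^{-7/6}$, so that $kr=r^{-1/6}$.

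Step 1: Positive test functions.

Fix a smooth nondecreasing function $q(m)$ with values in $[\frac12,\frac32]$, equal to $1+m$ for $|m|\le\frac14$, with $q'$ of compact support. Let $\mathcal A=\partial_{mm}+2\partial_m$, and take the bounded solution, for $0\le\sigma\le2r$, of
\[
\Phi_\sigma=\mathcal A\Phi+k\Psi,\qquad\Psi_\sigma=\mathcal A\Psi-\Psi+kq\Phi,\qquad\Phi(0)=\Psi(0)=1.
\]
The system is cooperative, so $\Phi,\Psi>0$. Differentiating in $m$ and using $q'\ge0$, we also get $\Phi_m,\Psi_m\ge0$. For $k\ge2$,
\begin{align*}
(\partial_\sigma-\mathcal A+2k+1)(2\Phi-\Psi)&=(4k+2-kq)\Phi\ge0,\\
(\partial_\sigma-\mathcal A+1+k/2)(2\Psi-\Phi)&=(2kq-1-k/2)\Phi\ge0 .
\end{align*}
The maximum principle gives $\Phi/2\le\Psi\le2\Phi$, and then $e^{k\sigma/2}\le\Phi\le e^{2k\sigma}$.

For $s\le2r$, let $J(s)=\int_s^{2r}(k^4t^4+1)dt\in[0,1]$, and define
\[
(\varphi,\psi)=e^{k^2y+m+J(s)}\,(k\Phi,\Psi)(2r-s,m).
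\]
These positive functions satisfy
\begin{gather}
\varphi_s+\cL\varphi+\psi_y=0,\qquad\psi_s+\cL\psi-\psi+q\varphi=0,\label{adj}\\
\psi_y=k^2\psi,\qquad\psi_m\ge\psi,\qquad k\psi/2\le\varphi\le2k\psi .\label{cmp}
\end{gather}
By \eqref{geo}, $k^2|y|+2|m|\le C+\Theta/10$ for $s\le2r$. Hence
\begin{equation}\label{size}
(1+|m|)\psi\le Ce^{2k(2r-s)+\Theta/10},\qquad \psi\ge ce^{kr/2}\ \text{ on }\Omega_s\text{ if }s\le r .
\end{equation}
Integration by parts gives $k^2\int\psi f^2=-2\int\psi ff_y$, so that
\begin{equation}\label{poi}
\int\psi f^2\le4k^{-4}\int\psi f_y^2\qquad\text{for }f=v,\ v_m.
\end{equation}

Step 2: An almost decreasing functional.

Let $p=v_y$ and $\chi=\psi/q$, and set
\[
I(s)=\int\big(\varphi v+\psi w+\tfrac12\chi p^2\big).
\]
By \eqref{adj},
\[
\frac d{ds}\int(\varphi v+\psi w)=\int\Big[(q_\varepsilon-q)\varphi w+\varphi v_mw-\tfrac12\varphi p^2-\tfrac12\psi_mw^2-\psi pw_y\Big].
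\]
Since $p_s=\cL p+(q_\varepsilon+v_m)w_y+wp_m-pp_y$, we also have
\begin{align*}
\frac d{ds}\int\tfrac12\chi p^2=\int\Big[&\tfrac12(\chi_s+\cL\chi)p^2-\chi(s^4p_y^2+p_m^2)+\psi pw_y\\
&+(q_\varepsilon-q)\chi pw_y+\chi p(v_mw_y+wp_m)+\tfrac13k^2\chi p^3\Big].
\end{align*}
The terms $\psi pw_y$ cancel in the sum. Moreover, because $\psi_m\ge0$ and $q'\ge0$,
\[
\chi_s+\cL\chi=-\varphi+\psi/q+2\psi_m(1/q)'+\psi(1/q)''\le-\varphi+C\psi .
\]
Using \eqref{cmp}, we find
\[
I'\le-\int\psi\Big[\big(\tfrac k2-C\big)p^2+\tfrac12w^2+\tfrac23p_m^2\Big]+\mathcal R_1+\mathcal R_2,
\]
where
\[
\mathcal R_1=\int\big[\varphi v_mw+\chi p(v_mw_y+wp_m)+\tfrac13k^2\chi p^3\big],\qquad
\mathcal R_2=\int(q_\varepsilon-q)(\varphi w+\chi pw_y).
\]

For $s\le2r$, admissibility gives $|p|,|w_y|\le4r^2$. Together with \eqref{poi} for $f=v_m$, this yields
\[
|\mathcal R_1|\le C(k^{-1}+r^2)\int\psi(w^2+p_m^2)+Cr^2k^2\int\psi p^2 .
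\]
Since $r^2k^2=r^{5/6}k$, the negative terms absorb $\mathcal R_1$ for small $r$.

The integrand of $\mathcal R_2$ vanishes unless $|m|\ge\frac14$, and there $\Theta\ge cs^{-2/3}$. By \eqref{geo}--\eqref{pt} and \eqref{size},
\[
|\mathcal R_2|\le Cke^{4kr}s^{-C}\int_{|m|\ge1/4}e^{-\Theta/10}\le Cke^{4r^{-1/6}}s^{-C}e^{-cs^{-2/3}}\le C\qquad(s\le2r).
\]
Applying \eqref{poi} to $f=v$, we conclude that
\begin{equation}\label{dec}
I'\le-\tfrac14\int\psi(v^2+w^2)+C,\qquad\varepsilon\le s\le2r.
\end{equation}

Step 3: Integration in time.

We have $I(\varepsilon)=-\alpha\int\psi(\varepsilon)b_\varepsilon$. Also $|I(2r)|\le Cr^{-C}$, by \eqref{geo}--\eqref{pt} and \eqref{size}. Integrate \eqref{dec} over $[\varepsilon,2r]$, and use the lower bound in \eqref{size}. This gives
\[
\delta:=\alpha\int b_\varepsilon+\int_\varepsilon^r\int_{\Omega_s}(v^2+w^2)\,dx\,ds\le Cr^{-C}e^{-kr/2}.
\]
In particular, $\mathcal E(\varepsilon)\le C\delta$. Admissibility gives $\int_\varepsilon^rs^{-8/3}\int_{\Omega_s}(v^2+w^2)\,dx\,ds\le C$. By the Cauchy--Schwarz inequality, the time integral in \eqref{en} up to $r$ is at most $C\delta^{1/2}$. The lemma follows. \endproof

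We now complete the proof of Theorem \ref{th:pde}. By the two lemmas and \eqref{geo}, every admissible solution satisfies
\begin{equation}\label{flat}
|v|+|\nabla v|+(1+|m|)|w|+|\nabla w|\le C\exp(-cs^{-1/6}-c|x|),
\end{equation}
uniformly in $\varepsilon$ and $\alpha$.

Fix $\lambda\in(0,1]$. Let $S_\varepsilon(\alpha)=\sup_{[\varepsilon,T]}s^{-2}\|(v,w)(s)\|$, with the value $\infty$ if the solution of \eqref{app} does not reach $T$. The set where $S_\varepsilon$ is finite is open in $[0,\infty)$, and $S_\varepsilon$ is continuous on it. Also $S_\varepsilon(0)=0$ and $S_\varepsilon(\alpha)\ge\alpha\varepsilon^{-2}$. Define
\[
\alpha_\varepsilon=\sup\{\alpha:\ S_\varepsilon<\lambda\text{ on }[0,\alpha]\}\in(0,\infty).
\]
By continuous dependence, the solution for $\alpha_\varepsilon$ has norm at most $\lambda s^2$ throughout its existence interval. It therefore reaches $T$ and is admissible. Maximality of $\alpha_\varepsilon$ forces $S_\varepsilon(\alpha_\varepsilon)=\lambda$.

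Let $\varepsilon\to0$ along these solutions. Their lower order terms are uniformly bounded. By interior parabolic estimates, along a subsequence they converge with their gradients, locally uniformly on $(0,T]\times\R^2$. The limit $(v,w)$ solves \eqref{red} and satisfies \eqref{flat}. By \eqref{flat}, the value $\lambda$ of the weighted supremum is attained in a compact subset of $(0,T]\times\R^2$ that does not depend on $\varepsilon$. Hence the limit also has $\sup_ss^{-2}\|(v,w)(s)\|=\lambda$.

Finally, after rescaling $y$ by $s^2$, the operator is uniformly parabolic on the time interval $[s/2,s]$. Repeated interior Schauder estimates show that $(v,w)$ is smooth for $s>0$, and bound each derivative by $C(s^{-1}+|m|)^C$. Interpolation with \eqref{flat} gives the stated bounds for all derivatives. Thus $(v,w)$ extends smoothly by zero to $s=0$. \endproof

\end{document}
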